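# A Cooperative Positive-Real Condition for the Distributed Extended Stochastic Gradient Algorithm under Weak Sensor-Dependent Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed extended stochastic gradient algorithm asks the sensors of a network to agree on a system parameter and on a moving-average noise model. We study what it does when there is no common noise model. We assume scalar outputs, bounded deterministic quasi-stationary regressors that are jointly persistently exciting, bounded i.i.d. driving noise, and a sufficiently small noise level. The local noise filters are arbitrary stable polynomials, and the algorithm runs from any initial value without projection. Its behavior is governed by the spectral factor $C_*$ of a weighted sum of the local noise spectra. If $C_*$ satisfies the usual positive-real condition, then the system parameter estimates are strongly consistent and the noise parameter estimates converge to limits near $C_*$, even if no local filter is positive real. If $\operatorname{Re}C_*$ takes a negative value on the unit circle, then for suitable persistently exciting regressors, convergence to a point with the correct system parameter has probability zero. Strict positive realness passes from the local filters to $C_*$ for noise orders one and two, but not three. For order three and small step sizes, we construct two sensors that are each consistent alone and almost surely inconsistent when connected.

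**Key words.** distributed identification, stochastic gradient algorithm, colored noise, positive-real condition, spectral factorization, sensor network

**MSC codes.** 93B30, 93E12, 62L20, 93A16

## 1. Introduction

Distributed identification allows sensors that communicate only with their neighbors to learn a parameter that none could learn alone. Gan and Liu [4] established this effect for a distributed stochastic gradient (SG) algorithm with martingale difference noise. Gan, Yan, Chen, and Liu [5] extended the algorithm to moving-average noise. Each sensor appends its past residuals to its regressor, and the consensus step acts on the system and noise parameters together. The excitation condition in [5] is cooperative, since only the pooled regressors must satisfy it. The condition on the noise is not: all sensors must share one filter $C(z)$, and this filter must be strictly positive real (SPR) with a margin.

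Sensors in different environments have little reason to share a noise filter. Unknown sensor-dependent covariances of temporally independent noise are treated in [7], and bias compensation for networked ARMAX models in [14]. For a single recursion, the role of positive realness is classical [3, 6, 8, 12], as is the possibility of divergence without it [9]. The closest earlier idea is due to Moore [10], who adds white dither to the output so that the spectral factor of the total noise becomes positive real. To our knowledge, the algorithm of [5] has not been analyzed when the filters differ. This raises a question: *can the positive-real condition, like the excitation condition, be satisfied cooperatively?*

We answer it for scalar outputs, bounded deterministic quasi-stationary regressors that are jointly persistently exciting, bounded i.i.d. driving noise, and a sufficiently small noise level $\sigma$. Let sensor $i$ have noise filter $\sigma C_i$ and regressor power $p_i$. Define the *pooled filter* $C_*$ as the stable polynomial with $C_*(0)=1$ and
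$$|C_*|^2\ \propto\ \sum_i |C_i|^2/p_i\quad\text{on the unit circle.}$$
In this setting we prove the following.

- It suffices to impose the positive-real condition of [5] on $C_*$. No local filter needs to be positive real (Theorem 4.1).
- Apart from the step-size margin, this condition is necessary for convergence with the correct system parameter for all regressors of the given powers (Theorem 4.2).
- Pooling preserves the SPR property for noise orders at most two (Theorem 4.3). For order three and small step sizes, connecting two consistent sensors can make both almost surely inconsistent (Theorem 4.4).

These results do not contain those of [5], which allow feedback, nonpersistent excitation, and any noise level. Nor do they follow from [5] by perturbation. The filters may be far apart, and both their mismatch and the restoring force on the noise parameters have order $\sigma^2$.

Two obstacles arise in the analysis. No parameter value whitens all residuals, so the martingale argument of [5] is unavailable. The estimated filters may also become unstable, so ordinary averaging does not apply. Our main tool is an averaging lemma that needs no stability, because it involves only finitely many Taylor coefficients of the inverse filter (Lemma 5.2).

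Section 2 collects preliminaries, and section 3 describes the model and the algorithm. Section 4 states the results, and section 5 proves Theorems 4.1 and 4.2. Section 6 gives two examples, the second of which proves Theorem 4.4. Section 7 concludes.

## 2. Preliminaries

### 2.1. Matrices and graphs

The Euclidean norm is $\|\cdot\|$, and $\operatorname{col}$ stacks vectors. The network has $n\ge1$ nodes and a symmetric, doubly stochastic adjacency matrix $\mathcal A$. Write $\mathcal A^Q=[a^{(Q)}_{ij}]$, $\mathcal L=I_n-\mathcal A$, and $\mathscr L=\mathcal L\otimes I$, where the size of $I$ is given by the context. We have $0\le\mathcal L\le2I_n$. For a connected graph, the kernel of $\mathcal L$ consists of the constant vectors.

### 2.2. Polynomials

Let $\mathbb T$ be the unit circle and $\int f$ the mean of $f$ over $\mathbb T$. Fix an order $r\ge1$. Unless stated otherwise, polynomials are real and have degree at most $r$. A polynomial is *stable* if it has no zero in $|z|\le1$. It is *SPR* if its real part is positive on $\mathbb T$, which implies stability. For $c\in\mathbb R^r$, put
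$$P_c(z)=1+c_1z+\dots+c_rz^r .$$

By the Fejér–Riesz theorem, a nonzero, nonnegative, even trigonometric polynomial $f$ of degree at most $r$ equals $|B|^2$ for a unique polynomial $B$ with $B(0)>0$ and no zero in $|z|<1$. When $f>0$, the factor $B$ is stable and depends continuously on $f$.

For a power series $Y$, let $[Y]_j$ be its $j$th coefficient, with $[Y]_j=0$ for $j<0$. Put $\|Y\|_N^2=\sum_{j=0}^N[Y]_j^2$. If $G$ is analytic on the closed disc, then $\|GY\|_N\le\max_{\mathbb T}|G|\,\|Y\|_N$. Part (i) of the next lemma is a classical fact about pseudolinear regression; cf. [13].

**Lemma 2.1.** *Let $B$ be stable.*

*(i) If $P_c$ is stable, then $\int z^l|B/P_c|^2=0$ for $l=1,\dots,r$ if and only if $B=B(0)P_c$.*

*(ii) For each $R$, the set $\{c:\sup_N\|B/P_c\|_N\le R\}$ is compact, and $P_c$ is stable on it.*

*Proof.* (i) Put $g=|B/P_c|^2$ and $g_0=\int g$. If the integrals vanish, then $g-g_0$ is orthogonal to $|B|^2-g_0|P_c|^2=(g-g_0)|P_c|^2$. Hence $g$ is constant, and uniqueness of the spectral factor applies. The converse is clear.

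(ii) The set is closed. It is bounded because $c$ is a polynomial function of $[B/P_c]_1,\dots,[B/P_c]_r$. A rational function with square summable coefficients has no pole in the closed disc, and $B$ has no zero there to cancel a zero of $P_c$. ∎

### 2.3. Stochastic approximation

Let $F$ be a smooth, compactly supported vector field, and consider
$$\bar\xi_{k+1}=\bar\xi_k+k^{-1}\big(F(\bar\xi_k)+\Delta_{k+1}+\varrho_{k+1}\big).\tag{2.1}$$
We use the following special cases of known results.

**Lemma 2.2** (see [1, Proposition 4.1 and Theorem 5.7]). *If $\bar\xi_k$ is bounded and $\sum_k(\Delta_{k+1}+\varrho_{k+1})/k$ converges, then the set of limit points of $\bar\xi_k$ is a nonempty compact union of complete orbits of $\dot\xi=F(\xi)$.*

**Lemma 2.3** (see [11, Theorem 2.2.4]). *Suppose that the sequences in (2.1) are adapted to $\{\mathscr F_k\}$ and that $\Delta_k$ is a bounded martingale difference sequence. Let $F(\xi_*)=0$, and let $\ell$ be a complex-valued linear form with $\ell\circ F'(\xi_*)=\lambda\ell$ and $\operatorname{Re}\lambda>0$. If, almost surely on an event $\Gamma$,*
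$$\sum_k\|\varrho_k\|^2<\infty,\qquad \liminf_k\mathbb E\big(|\ell(\Delta_{k+1})|^2\mid\mathscr F_k\big)>0,$$
*then $\mathbb P(\Gamma\cap\{\bar\xi_k\to\xi_*\})=0$.*

## 3. Problem formulation

### 3.1. System description

Sensor $i$ observes the scalar signal
$$y^i_{k+1}=\theta_0^T\phi^i_k+v^i_{k+1},\qquad v^i_k=\sigma C_i(z)w^i_k,\qquad k\ge0.\tag{3.1}$$
Here $\theta_0\in\mathbb R^d$ is unknown, $z$ is the backward shift, and $0<\sigma\le1$. We set $w^i_k=0$ for $k\le0$ and $\phi^i_k=0$ for $k<0$. The unknown polynomials $C_i$ need not have constant term one, so they also carry the relative noise levels. The $\sigma$-algebra $\mathscr F_k$ is generated by all noises up to time $k$.

### 3.2. Distributed extended SG algorithm

We use Algorithm 3.1 of [5] without modification. Sensor $i$ holds $\hat\theta^i_k=\operatorname{col}\{b^i_k,c^i_k\}\in\mathbb R^{d+r}$, where $b^i_k$ estimates $\theta_0$ and $c^i_k$ estimates the noise coefficients. The initial values are deterministic, and $\hat w^i_k=0$ for $k\le0$. Define
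$$\varphi^i_k=\operatorname{col}\{\phi^i_k,\hat w^i_k,\dots,\hat w^i_{k-r+1}\},\qquad \hat w^i_{k+1}=y^i_{k+1}-(\hat\theta^i_k)^T\varphi^i_k,$$
$$r^i_k=1+\sum_{t=1}^k\|\varphi^i_t\|^2,\qquad \alpha^i_k=\frac{\|\varphi^i_k\|^2}{r^i_k},\qquad X_k=\operatorname{diag}_i\Big\{\sum_ja^{(Q)}_{ij}\alpha^j_k\Big\}.$$
With $\hat\Theta_k=\operatorname{col}_i\{\hat\theta^i_k\}$ and $H_k=(\mathcal LX_k\mathcal L)\otimes I$, the update is
$$\hat\Theta_{k+1}=\hat\Theta_k+\mu\operatorname{col}_i\{\varphi^i_k\hat w^i_{k+1}/r^i_k\}-\mu\nu H_k\hat\Theta_k.\tag{3.2}$$
In terms of the error $x^i_k=\theta_0-b^i_k$, the residuals obey
$$\hat w^i_{k+1}+\sum_{l=1}^rc^i_{k,l}\hat w^i_{k+1-l}=(x^i_k)^T\phi^i_k+v^i_{k+1}.\tag{3.3}$$
The case $n=1$ describes a sensor working alone.

## 4. The main results

### 4.1. Assumptions

**Assumption 4.1.** The graph is connected, $Q\ge1$, $\mu,\nu\in(0,1)$, and $\kappa:=\mu(1+4\nu)\le1$.

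**Assumption 4.2.** Each $C_i$ is stable, with $C_i(0)>0$. The vectors $(w^1_k,\dots,w^n_k)$, $k\ge1$, are i.i.d. and bounded. They have zero mean, unit variances, and a nonsingular covariance matrix.

**Assumption 4.3.** The regressors are deterministic and bounded. There are matrices $M_i(j)$ and constants $K_0$ and $\delta\in(0,1]$ such that
$$\Big\|\sum_{k=1}^t\big(\phi^i_k(\phi^i_{k-j})^T-M_i(j)\big)\Big\|\le K_0(1+j)t^{1-\delta},\qquad j\ge0,\ t\ge1.$$
Moreover, $p_i:=\operatorname{Tr}M_i(0)>0$ for each $i$, and $\sum_iM_i(0)>0$.

*Remark 4.1.* The individual matrices $M_i(0)$ may be singular. The averaging bound holds with $\delta=1$ for finite sums of sinusoids. We shall use the regressors
$$\phi^i_k=\sqrt{p_i}\,[\operatorname{Re}z_i^k,\ \operatorname{Im}z_i^k]^T,\qquad z_i\in\mathbb T\setminus\{\pm1\}.\tag{4.1}$$
They have $M_i(0)=p_iI_2/2$, so each is persistently exciting.

**Definition 4.1.** The *pooled filter* is the stable polynomial $C_*=P_{c_*}$ such that, for some $\varsigma>0$,
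$$\varsigma|C_*|^2=\sum_{i=1}^n\frac{|C_i|^2}{p_i}\quad\text{on }\mathbb T.\tag{4.2}$$

**Assumption 4.4** (cooperative positive-real condition). $\operatorname{Re}C_*\ge\kappa/2$ on $\mathbb T$.

*Remark 4.2.* For a common filter this is the positive-real condition of [5], with equality allowed. It also holds, whatever the other filters are, if one sensor has white noise with a sufficiently large weight $C_i(0)^2/p_i$, since $C_*$ is then close to $1$. Such a sensor plays the role of the dither in [10], although its noise is never added to another sensor's output.

### 4.2. Convergence results

**Theorem 4.1.** *Under Assumptions 4.1–4.4, there are $\sigma_0,K>0$ such that, for $0<\sigma\le\sigma_0$ and every initial value,*
$$b^i_k\to\theta_0,\qquad c^i_k\to c^i_\sigma\qquad\text{a.s.},\quad i=1,\dots,n.$$
*The limits $c^i_\sigma$ are deterministic, do not depend on the initial value, and satisfy $\|c^i_\sigma-c_*\|\le K\sigma^2$. They all coincide if and only if the $C_i$ are proportional to one another.*

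**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold, and let $p_1,\dots,p_n>0$. Suppose that $\operatorname{Re}C_*(z_0)<0$ for some $z_0\in\mathbb T$. Take $d=2$ and the regressors (4.1) with all $z_i=z_0$. Then there is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and every initial value,*
$$\mathbb P\big(\hat\Theta_k\text{ converges, and }b^i_k\to\theta_0\text{ for all }i\big)=0.$$

Here $z_0\ne\pm1$ automatically, because $C_*(\pm1)>0$. We next compare the cooperative condition with the local ones.

**Theorem 4.3.** *If $r\le2$ and every $C_i$ is SPR, then $C_*$ is SPR. Hence Assumption 4.4 holds for all sufficiently small $\mu$.*

*Proof.* Let $B=a_0+a_1z+a_2z^2$ be stable with $a_0>0$, so that $|a_2|<a_0$ and $|a_1|<a_0+a_2$. With $t=\operatorname{Re}z$, we have $\operatorname{Re}B=a_0-a_2+a_1t+2a_2t^2$ on $\mathbb T$. This is positive at $t=\pm1$. It therefore fails to be positive on $[-1,1]$ exactly when
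$$|a_1|<4a_2\quad\text{and}\quad a_1^2\ge8a_2(a_0-a_2).$$
These two inequalities force $3a_2>a_0$. Conversely, $3a_2>a_0$ implies the first one. Since $B(1)B(-1)=(a_0+a_2)^2-a_1^2>0$, it follows that $B$ is SPR if and only if $B(1)B(-1)>(3a_2-a_0)_+^2$.

Put $f=|B|^2$, $f_2=\int z^2f=a_0a_2$, and $s=\exp\int\log f=a_0^2$. The criterion becomes
$$\sqrt{f(1)f(-1)}>(3f_2-s)_+^2/s .$$
The left side is concave in $f$. The geometric mean $s$ is concave in $f$, and $f_2$ is linear. The function $(u,s)\mapsto u_+^2/s$ is convex, nondecreasing in $u$, and nonincreasing in $s$, so the right side is convex in $f$. Thus the spectra with an SPR factor form a convex cone, which contains (4.2). ∎

**Theorem 4.4.** *Let $n=d=2$ and $r=3$. Fix a connected graph, $Q$, $\nu$, and a noise law as in Assumption 4.2. There exist an SPR polynomial $C_1$, a constant $C_2>0$, and regressors of the form (4.1) with the following property. For every sufficiently small $\mu$ there is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and all initial values:*

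*(i) each sensor working alone has $b^i_k\to\theta_0$ a.s.;*

*(ii) when the sensors are connected, $\mathbb P(b^i_k\to\theta_0)=0$ for $i=1,2$.*

## 5. Proofs of Theorems 4.1 and 4.2

Assumptions 4.1–4.3 are in force throughout this section. The letters $K$ and $\beta$ denote positive constants that may change from line to line. They do not depend on $k$, the sample, the initial value, $\sigma$, $\mu$, or the parameters $\eta,\varepsilon,N$ below. They depend on the regressors only through $M_i(0)$ and $\sup_k\|\phi^i_k\|$. They can be chosen uniformly when the $C_i$ range over compact sets of stable polynomials.

Constants $K_\varepsilon$ may also depend on $\varepsilon$. Inequalities are asserted for large $k$, and $O(\cdot)$ as $k\to\infty$ carries no uniformity. We omit the sensor index when it is fixed.

### 5.1. Averaging without stability

For $\vartheta\in\mathbb R^{d+r}$, put $V_k(\vartheta)=\sum_i\|\vartheta-\hat\theta^i_k\|^2$. Let $V^\circ_k=V_k(\operatorname{col}\{\theta_0,0\})$.

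**Lemma 5.1.** *We have*
$$\frac{V_{k+1}(\vartheta)-V_k(\vartheta)}\mu\le\sum_i\frac{\kappa\alpha^i_k(\hat w^i_{k+1})^2-2\hat w^i_{k+1}(\vartheta-\hat\theta^i_k)^T\varphi^i_k}{r^i_k}-\nu\hat\Theta_k^TH_k\hat\Theta_k,\tag{5.1}$$
$$\frac{V^\circ_{k+1}-V^\circ_k}\mu\le\sum_i\frac{K\sigma^2-\frac12(\hat w^i_{k+1})^2}{r^i_k},\tag{5.2}$$
$$\sum_{k\le t}\frac{(\hat w^i_{k+1})^2}{r^i_k}\le K\sigma^2\log t+O(1).\tag{5.3}$$
*Moreover, $\|\hat\Theta_t\|^2$ and $\sum_{k\le t}\alpha^i_k$ are $O(\log t)$, and $\sum_{k\le t}\|\hat\Theta_{k+1}-\hat\Theta_k\|=O(\log^{3/2}t)$.*

*Proof.* The matrix $H_k$ annihilates $\operatorname{col}\{\vartheta,\dots,\vartheta\}$ and satisfies $0\le H_k\le4\max_i\alpha^i_k\,I\le4I$. Hence, for any vectors $U$ and $\Theta$,
$$\|U+\nu H_k\Theta\|^2\le(1+4\nu)\big(\|U\|^2+\nu\Theta^TH_k\Theta\big).$$
Expanding the square in (3.2) and using $2-\kappa\ge1$ gives (5.1).

For $\vartheta=\operatorname{col}\{\theta_0,0\}$ we have $(\vartheta-\hat\theta_k)^T\varphi_k=\hat w_{k+1}-v_{k+1}$. The numerator in (5.1) is then at most $2v_{k+1}^2-\hat w_{k+1}^2/2$, which proves (5.2). Since $r^i_k\ge p_ik/2$, summation gives (5.3) and the bound on $\hat\Theta_t$.

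The bound on $\sum\alpha^i_k$ follows from (5.3) and the monotonicity of $r^i_k$. The last assertion follows from
$$\|\hat\Theta_{k+1}-\hat\Theta_k\|\le\sum_i\big[(1+\|\hat\Theta_k\|)\alpha^i_k+(\hat w^i_{k+1})^2/r^i_k\big].\qquad∎$$

Call a real function of $\Theta$ *tame* if it is $C^1$ and its gradient grows at most polynomially. For a fixed sensor $i$, write $u_k\simeq u'_k$ if
$$\sum_k\frac{f(\hat\Theta_k)}{r^i_k}(u_k-u'_k)\quad\text{converges a.s. for every tame }f.$$
Such relations may be added and multiplied by tame functions of $\hat\Theta_k$. Write $u_k\lesssim u'_k$ if $u_k\le u''_k$ for some $u''_k\simeq u'_k$.

**Lemma 5.2.** *Fix a sensor $i$.*

*(a) If $u_k=O(\sqrt{r_k\log k})$, then $u_{k-1}\simeq u_k$. This applies to $\hat w_{k+1}$ multiplied by any bounded sequence.*

*(b) $\phi_k\phi_k^T\simeq M_i(0)$ entrywise.*

*(c) If $a_k$ is adapted, $a_k=O(1+\|\varphi_k\|)$, and $\chi_k$ is a bounded martingale difference sequence, then $a_k\chi_{k+1}\simeq0$.*

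*(d) Let $B$ be a polynomial and $G$ a real rational function without poles in the closed disc. Put*
$$u_k=B(z)\hat w_{k+1}-\sigma G(z)w_{k+1},\qquad T_k=BC_i/P_{c_k}-G.$$
*Then, for all fixed $j,N\ge0$,*
$$u_kw_{k+1-j}\simeq\sigma[T_k]_j,\qquad \sigma^2\|T_k\|_N^2\lesssim u_k^2 .$$

*Proof.* Let $f_k=f(\hat\Theta_k)/r_k$. Then
$$r_k|f_{k+1}-f_k|\le g_k:=|f(\hat\Theta_{k+1})-f(\hat\Theta_k)|+|f(\hat\Theta_{k+1})|\alpha_{k+1}.$$
By Lemma 5.1, both $|f(\hat\Theta_t)|$ and $\sum_{k\le t}g_k$ are bounded by a power of $\log t$. In particular, $\sum_kk^{-s}g_k<\infty$ for every $s>0$. Since $r_k\ge p_ik/2$, summation by parts proves (a) and (b). The last claim in (a) holds because $|\hat w_{k+1}|\le|y_{k+1}|+\|\hat\theta_k\|\sqrt{r_k}$.

For (c), we have $f_k^2a_k^2=O\big(f(\hat\Theta_k)^2(k^{-2}+\alpha_k/k)\big)$. This is summable, so the martingale convergence theorem applies.

For (d), first note that (a) and (c) give, for each integer $j$,
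$$\phi_kw_{k+1-j}\simeq0,\qquad (G(z)w_{k+1})\,w_{k+1-j}\simeq[G]_j .\tag{5.4}$$
In the second relation, treat the finitely many terms of lag at most $j$ separately. The remaining sum is a bounded martingale difference after a shift.

We claim that $\hat w_{k+1}w_{k+1-j}\simeq\sigma[C_i/P_{c_k}]_j$ for $j\ge-r$. If $j<0$, then (a) replaces the left side by $\hat w_{k+1+j}w_{k+1}$, and (c) applies. For $j\ge0$ use induction. Multiply (3.3) by $w_{k+1-j}$ and apply (a), (5.4), and the claim for $j-1,\dots,j-r$. This gives
$$\hat w_{k+1}w_{k+1-j}\simeq\sigma[C_i]_j-\sigma\sum_{l=1}^rc_{k,l}[C_i/P_{c_k}]_{j-l}=\sigma[C_i/P_{c_k}]_j .$$
The first relation in (d) now follows from (a) and (5.4).

Each $[T_k]_j$ is a polynomial in $c_k$, hence tame. Therefore $t_k=\sigma\sum_{j\le N}[T_k]_jw_{k+1-j}$ satisfies $u_kt_k\simeq t_k^2\simeq\sigma^2\|T_k\|_N^2$. The second relation follows from $u_k^2\ge2u_kt_k-t_k^2$. ∎

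### 5.2. Global confinement

Put $\theta_*=\operatorname{col}\{\theta_0,c_*\}$. The next lemma allows $\operatorname{Re}C_*$ to be slightly negative, which is needed for Theorem 4.4. The sums $S_k$ in its proof adapt the classical positive-real argument of [5, 6, 12].

**Lemma 5.3.** *For every $\eta\in(0,1)$ there are $\varepsilon,\sigma_0>0$ such that, if $2\operatorname{Re}C_*\ge\kappa-\varepsilon$ on $\mathbb T$ and $\sigma\le\sigma_0$, then for every initial value*
$$\limsup_k\max_i\|\hat\theta^i_k-\theta_*\|\le\eta\quad\text{a.s.}$$
*For given $\eta$, the number $\varepsilon$ has the same uniformity as the constants $K$.*

*Proof.* It suffices to obtain the bound $K\eta$. We take $\sigma\le\varepsilon\le\eta^2$, and choose first $\varepsilon$ and then $\sigma_0$ in Step 4.

*Step 1: A Lyapunov function.* For each sensor, put
$$G_i=C_i/C_*,\qquad e_k=\sigma G_i(z)w_k,\qquad \zeta_k=\hat w_k-e_k .$$
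Then $|e_k|\le K\sigma$, and (3.3) gives
$$C_*(z)\zeta_{k+1}=(\theta_*-\hat\theta_k)^T\varphi_k.\tag{5.5}$$

Let $D$ be the spectral factor of $2\operatorname{Re}C_*-\kappa+\varepsilon$. Since $1\le\int|D|^2\le3$, its coefficients are bounded. Also $D(0)\ge2^{-r}$, because $|D|\le2^rD(0)$ on $\mathbb T$. Define
$$S_k=\sum_{t\le k}\big[2\zeta_t\,C_*(z)\zeta_t-(\kappa-\varepsilon)\zeta_t^2-(D(z)\zeta_t)^2\big],\qquad m_k=\frac1k\sum_{t\le k}\hat w_t^2 .$$
Parseval's identity for $\zeta$ truncated at time $k$ shows that $0\le S_k\le K\sum_{t\le k}\zeta_t^2$. Consequently
$$0\le\frac{S_k}{r_k}\le K(m_k+\sigma^2),\qquad \frac{S_{k+1}}{r_{k+1}}-\frac{S_k}{r_k}\le\frac{S_{k+1}-S_k}{r_k}.\tag{5.6}$$
Since $r_k\le Kk(1+m_k)$, we also have
$$\log\frac{1+m_{k+1}}{1+m_k}\le\frac{K\hat w_{k+1}^2}{r_k}-\frac{m_k}{k(1+m_k)}+\frac1{k^2}.\tag{5.7}$$

Set $q_k=\sum_im^i_k/(1+m^i_k)$ and
$$W_k=\frac{V_k(\theta_*)+18\varepsilon V^\circ_k}\mu+\sum_i\Big[\frac{S^i_k}{r^i_k}+\sigma\log(1+m^i_k)\Big]\ \ge0 .$$
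Below, $\hat w,\zeta,e$ without subscripts are taken at time $k+1$. We have
$$\kappa\alpha_k\hat w^2\le(\kappa+\varepsilon)\zeta^2+2\alpha_ke^2/\varepsilon,\qquad \sum_k\alpha_k/r_k<\infty,\qquad 8\hat w^2\ge4\zeta^2-K\sigma^2 .$$
Combining these with (5.1), (5.2), and (5.5)–(5.7) gives, up to a summable term,
$$W_{k+1}-W_k\le\sum_i\frac{E^i_k}{r^i_k}-\nu\hat\Theta_k^TH_k\hat\Theta_k-\frac{\sigma q_k}k,\tag{5.8}$$
where
$$E_k=-(D(z)\zeta)^2-2\varepsilon\zeta^2-2e\,C_*(z)\zeta-(\varepsilon-K\sigma)\hat w^2+K\varepsilon\sigma^2 .$$

*Step 2: Averaging at one sensor.* Choose $N\ge r$ with $\sum_{j>N}|[G_i]_j|\le\varepsilon$ for all $i$. Let $Z_c=C_*/P_c-1$, and let $Y_c$ be its Taylor polynomial of degree $N$. Since $P_c=C_*/(1+Z_c)$, the vector $c$ is a polynomial function of $[Z_c]_1,\dots,[Z_c]_r$. Thus the sets $\{c:\|Z_c\|_N\le R\}$ are compact, and $\|Z_c\|_r\to0$ forces $c\to c_*$.

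Lemma 5.2(d) applies to $u_k=B(z)\zeta_{k+1}$ with $T_k=BG_iZ_{c_k}$. Taking $B=D$ and $B=1$ gives
$$\beta\sigma^2\|Z_{c_k}\|_r^2\lesssim(D(z)\zeta)^2,\qquad \beta\sigma^2\|Z_{c_k}\|_N^2\lesssim\zeta^2.\tag{5.9}$$
For the first bound, multiplication by $DG_i$ acts on the first $r+1$ coefficients as a bounded triangular matrix with diagonal at least $2^{-r}C_i(0)$. For the second, $1/G_i$ is bounded on the disc.

Next define
$$\Gamma_i(x,c)=\frac{x^TM_i(0)x}{1+\|x\|^2+\|c\|^2}.$$
Bound one factor of $(x_k^T\phi_k)^2$ by $K\|x_k\|$ and the other by means of (3.3). This yields
$$\frac{(x_k^T\phi_k)^2}{1+\|x_k\|^2+\|c_k\|^2}\le K\Big(\sigma+\sum_{l=0}^r|\hat w_{k+1-l}|\Big).$$
By Lemma 5.2(a) and (b), $\Gamma_i(x_k,c_k)\lesssim K(\sigma+|\hat w|)$. Hence
$$\sigma^2\Gamma_i(x_k,c_k)\lesssim K\sigma^3+K\sigma\hat w^2.\tag{5.10}$$

It remains to treat the cross term. Truncating the series for $e$ at lag $N$ changes it by at most
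$$K\sigma\varepsilon\sum_{l=0}^r|\zeta_{k+1-l}|\lesssim\varepsilon\zeta^2+K\varepsilon\sigma^2 .$$
For a polynomial $Y$ of any degree, put
$$\Lambda_i(Y)=\sum_{j\ge0}[G_i]_j[C_iY]_j=\int|G_i|^2C_*Y .$$
The terms with $j>N$ contribute at most $K\varepsilon\|Z_c\|_N$ to $\Lambda_i(Y_c)$. Lemma 5.2(d) with $B=C_*$ therefore gives
$$-2e\,C_*(z)\zeta\lesssim-2\sigma^2\Lambda_i(Y_{c_k})+K\varepsilon\sigma^2(1+\|Z_{c_k}\|_N)+\varepsilon\zeta^2.\tag{5.11}$$

We have $|\Lambda_i(Y_c)|\le K\|Z_c\|_N$. So, with $\beta$ from (5.9), the inequalities $2|\Lambda_i(Y_c)|\le\frac12\beta\varepsilon\|Z_c\|_N^2$ hold for all $i$ outside a compact set of vectors $c$. Let $\psi:\mathbb R^r\to[0,1]$ be Lipschitz, compactly supported, and equal to one on this set. Put $h_i(c)=\psi(c)\Lambda_i(Y_c)$. Then
$$-2\Lambda_i(Y_c)+K\varepsilon\|Z_c\|_N-\beta\varepsilon\|Z_c\|_N^2\le-2h_i(c)+K\varepsilon .$$
If $\sigma/\varepsilon$ is small enough, (5.9)–(5.11) now yield
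$$E_k\lesssim-\beta\sigma^2\big(\|Z_{c_k}\|_r^2+\Gamma_i(x_k,c_k)\big)-2\sigma^2h_i(c_k)+K\varepsilon\sigma^2.\tag{5.12}$$

*Step 3: Cancellation across the network.* By (4.2), $\sum_i|G_i|^2/p_i=\varsigma$ on $\mathbb T$. Since $Y_c(0)=0$,
$$\sum_i\frac{h_i(c)}{p_i}=\varsigma\psi(c)\int C_*Y_c=0\qquad\text{for every }c.\tag{5.13}$$

Put $\pi^i_k=p_ik/r^i_k$ and $\pi_k=\min_i\pi^i_k$. From $p_i+o(1)\le r^i_k/k\le p_i+rm^i_k+o(1)$ we obtain $\pi^i_k\le2$ and $|\pi^i_k-1|\le Kq_k+o(1)$. The $h_i$ are bounded and Lipschitz, and the graph is connected. Thus (5.13) at $c=c^1_k$ gives
$$k\Big|\sum_i\frac{h_i(c^i_k)}{r^i_k}\Big|\le K_\varepsilon\big(q_k+\min\{1,\|\mathscr L\hat\Theta_k\|\}\big)+o(1).$$

For the consensus term, write $\hat\Theta_k^TH_k\hat\Theta_k=\sum_i\alpha^i_kf_i(\hat\Theta_k)$, where $f_i(\Theta)=\sum_la^{(Q)}_{li}\|(\mathscr L\Theta)^l\|^2$. The $f_i$ are tame and nonnegative, and their sum is $\|\mathscr L\Theta\|^2$. By $\|\varphi^i_k\|\ge\|\phi^i_k\|$ and Lemma 5.2(b), this term is at least $\pi_k\|\mathscr L\hat\Theta_k\|^2/k$, up to the terms of a convergent series.

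Substituting these bounds and (5.12) in (5.8), we obtain
$$W_{k+1}\le W_k-\mathcal D_k/k+\omega_k,\qquad \sum_k\omega_k\ \text{converges a.s.},\tag{5.14}$$
where
$$\mathcal D_k=\sigma q_k+\beta\pi_k\big(\|\mathscr L\hat\Theta_k\|^2+\sigma^2J(\hat\Theta_k)\big)-K_\varepsilon\sigma^2\big(q_k+\min\{1,\|\mathscr L\hat\Theta_k\|\}\big)-K\varepsilon\sigma^2,$$
$$J(\Theta)=\|\mathscr L\Theta\|^2+\sum_i\big(\|Z_{c^i}\|_r^2+\Gamma_i(x^i,c^i)\big).$$

*Step 4: Choice of constants.* If $J\to0$ along a sequence, then $c^i\to c_*$ and $x^i-x^1\to0$. Since $\sum_iM_i(0)>0$, it follows that $x^1\to0$ as well. Hence there is $J_\eta>0$ such that $J(\hat\Theta_k)\ge J_\eta$ whenever $V_k(\theta_*)\ge\eta^2$.

Choose $\varepsilon$ so that $K\varepsilon\le\beta J_\eta/4$, with the constants of $\mathcal D_k$. Choose $0<\bar q\le\eta^2/2$ so that $q_k\le\bar q$ implies $\pi_k\ge1/2$. For sufficiently small $\sigma$, there are three cases.

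- If $q_k>\bar q$, then $\mathcal D_k\ge\sigma\bar q-K_\varepsilon\sigma^2\ge\sigma^3$.
- If $q_k\le\bar q$ and $V_k(\theta_*)\ge\eta^2$, then completing the square in $\|\mathscr L\hat\Theta_k\|$ gives $\mathcal D_k\ge\beta J_\eta\sigma^2/4-K_\varepsilon\sigma^4\ge\sigma^3$.
- Otherwise, (5.6) gives $W_k\le\bar W:=K\eta^2/\mu$.

Since $W_k\ge0$ and $\sum1/k=\infty$, (5.14) shows that $W_s\le\bar W$ for infinitely many $s$. Also $\mathcal D_k$ is bounded below. If $s$ is the last such time before $t$, then
$$W_t\le\bar W+O(1/s)+\Big|\sum_{k=s}^{t-1}\omega_k\Big| .$$
Thus $\limsup V_k(\theta_*)\le\mu\bar W=K\eta^2$. ∎

### 5.3. The limiting differential equation

Call a sample path *regular* if $\hat\Theta_k$ and all $\hat w^i_k$ are bounded and $P_c$ is stable at every limit point $c$ of each $c^i_k$.

Every $c$ with $P_c$ stable is the center of a closed ball, of locally uniform radius, on which the companion matrices are uniform contractions in one norm. We call it a *stability ball*. By (3.3), a path with bounded $\hat\Theta_k$ is regular if each $c^i_k$ eventually stays in a stability ball.

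Let $\xi_k=(x_k,c_k,\rho_k)$ collect $x^i_k$, $c^i_k$, and $\rho^i_k=r^i_k/k$ over all sensors. Let $\mathcal O$ be the open set where all $P_{c^i}$ are stable and all $\rho^i>0$. Define
$$A_i(c)=\sum_{j\ge0}[1/P_c]_jM_i(j),\qquad \gamma_{il}(c)=\int z^l|C_i/P_c|^2,\qquad \gamma_i=\operatorname{col}\{\gamma_{i1},\dots,\gamma_{ir}\}.$$

**Lemma 5.4.** *On almost every regular path, the limit set of $\xi_k$ is a nonempty compact union of complete orbits of a smooth equation $\dot\xi=F(\xi)$ on $\mathcal O$, of the form*
$$\begin{aligned}
\dot x^i&=-\mu A_i(c^i)x^i/\rho^i-\mu\nu(\bar Hx)^i,\\
\dot c^i&=\mu\big(\sigma^2\gamma_i(c^i)+R_i\big)/\rho^i-\mu\nu(\bar Hc)^i,\\
\dot\rho^i&=s^i-\rho^i,\qquad s^i=p_i+r\sigma^2\gamma_{i0}(c^i)+R_i^0 .
\end{aligned}\tag{5.15}$$
*Here $\bar H=(\mathcal L\bar X\mathcal L)\otimes I$ and $\bar X=\operatorname{diag}_i\{\sum_ja^{(Q)}_{ij}s^j/\rho^j\}$. The terms $R_i$ and $R_i^0\ge0$ are quadratic forms in $x^i$ with coefficients depending on $c^i$.*

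*Proof.* We use the standard corrector method [2]. On a regular path, $\xi_k$ eventually stays in a compact set $\mathcal K\subset\mathcal O$, and $\xi_{k+1}-\xi_k=O(1/k)$. By countable exhaustion we may take $\mathcal K$ deterministic.

For fixed $\xi$, define the frozen residuals
$$\hat w^i_{t+1}(\xi)=P_{c^i}^{-1}(z)\big[(x^i)^T\phi^i_t+v^i_{t+1}\big].$$
With $k$ fixed and $z$ acting on $t$, (3.3) gives
$$P_{c_k}(z)\big(\hat w_{t+1}-\hat w_{t+1}(\xi_k)\big)=(\hat\theta_k-\hat\theta_t)^T\varphi_t=O\big((k-t)/k\big),\qquad t\le k.$$
The coefficients of $1/P_c$ decay exponentially, uniformly on $\mathcal K$. Hence the actual and frozen residuals differ by $O(1/k)$ at times $k+1-r,\dots,k+1$.

Substitute the frozen residuals in (3.2) and in $\rho_{k+1}-\rho_k=(\|\varphi_{k+1}\|^2-\rho_k)/(k+1)$. This gives
$$\xi_{k+1}=\xi_k+k^{-1}F_k(\xi_k)+O(k^{-2}).$$
The field $F_k(\xi)$ is a constant plus a quadratic form in the regressors and noises up to time $k+1$. Its coefficients and their $\xi$-derivatives decay exponentially in the lags, locally uniformly on $\mathcal O$. Replacing each product by the time average of its expectation gives the field $F$ in (5.15).

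Define
$$U_k(\xi)=\sum_{t\ge k}\big(\mathbb E[F_t(\xi)\mid\mathscr F_k]-\mathbb EF_t(\xi)\big)-\sum_{1\le t<k}\big(\mathbb EF_t(\xi)-F(\xi)\big),$$
$$\Delta_{k+1}(\xi)=\sum_{t\ge k}\big(\mathbb E[F_t(\xi)\mid\mathscr F_{k+1}]-\mathbb E[F_t(\xi)\mid\mathscr F_k]\big).\tag{5.16}$$
Then $F_k-F=U_k-U_{k+1}+\Delta_{k+1}$. Near $\mathcal K$, the function $\Delta_{k+1}$ and its derivative are uniformly bounded. By Assumption 4.3, $U_k$ and its derivative are $O(k^{1-\delta})$ there.

Evaluate $U_k$ and $\Delta_{k+1}$ at $\xi_k$, replacing them by zero when $\xi_k\notin\mathcal K$. Cut off $F$ outside a neighborhood of $\mathcal K$. On the paths considered, $\bar\xi_k=\xi_k+U_k(\xi_k)/k$ satisfies (2.1) with
$$\varrho_k=O(k^{-\delta}),\qquad \bar\xi_k-\xi_k=O(k^{-\delta}).\tag{5.17}$$
The series $\sum\Delta_{k+1}(\xi_k)/k$ converges a.s., so Lemma 2.2 applies. ∎

**Lemma 5.5.** *There is $\eta_0>0$, with the same uniformity as the constants $K$, such that for small $\sigma$ equation (5.15) has at most one bounded complete orbit with $x\equiv0$ and $\|c^i-c_*\|\le\eta_0$ for all $i$. If this orbit exists, it is an equilibrium $\xi_\sigma$. It satisfies $\|c^i-c_*\|\le K\sigma^2$ and*
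$$\frac{\sigma^2\gamma_i(c^i)}{p_i+r\sigma^2\gamma_{i0}(c^i)}=\nu(\mathscr L^2c)^i,\qquad i=1,\dots,n.\tag{5.18}$$

*Proof.* Let $\gamma_*=\sum_i\gamma_i/p_i$. Its components are $\varsigma\int z^l|C_*/P_c|^2$. Thus $\gamma_*(c_*)=0$, and differentiation gives
$$\gamma_*'(c_*)=-\varsigma\big([1/C_*]_{l-j}\big)_{l,j=1}^r .$$
This matrix is triangular with diagonal $-\varsigma$. It is therefore negative definite for some inner product on $\mathbb R^r$, which we use in this proof.

Let $c,\tilde c$ have all their blocks within $\eta_0$ of $c_*$, and put $u=c-\tilde c$. Split $u$ into its average over the sensors and a remainder of norm at most $K\|\mathscr Lu\|$. For small $\eta_0$ we get
$$\sum_i\big\langle u^i,\gamma_i(c^i)-\gamma_i(\tilde c^i)\big\rangle/p_i\le-\beta\|u\|^2+K\|\mathscr Lu\|^2 .$$

Now take two orbits as in the statement, with $c$-components $c(t)$ and $\tilde c(t)$, and let $\bar u=\sup_t\|u(t)\|$. On such an orbit,
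$$\rho^i(t)=p_i+r\sigma^2\int_0^\infty e^{-s}\gamma_{i0}(c^i(t-s))\,ds .$$
Hence $|\rho^i-p_i|+\|\bar X-I\|\le K\sigma^2$. Moreover, the values of $\rho$ and $\bar X$ on the two orbits differ by at most $K\sigma^2\bar u$. For small $\sigma$ it follows that
$$\begin{aligned}
\frac1{2\mu}\frac d{dt}\|u\|^2&\le-\beta\sigma^2\|u\|^2-\frac\nu2\|\mathscr Lu\|^2+K\sigma^2\bar u\|\mathscr Lu\|+K\sigma^4\bar u^2\\
&\le-\beta\sigma^2\|u\|^2+K\sigma^4\bar u^2 .
\end{aligned}$$
Integrating from $-\infty$ gives $\bar u^2\le K\sigma^2\bar u^2$, so $\bar u=0$. The orbit is thus unique. It coincides with its time shifts and is therefore an equilibrium.

At an equilibrium $\rho^i=s^i$ and $\bar X=I$, which gives (5.18). This equation implies $\|\mathscr Lc\|\le K\sigma^2$. Summing it over $i$ then gives $\|\gamma_*(c^1)\|\le K\sigma^2$. Since $\gamma_*'(c_*)$ is invertible, $\|c^i-c_*\|\le K\sigma^2$. ∎

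### 5.4. Proof of Theorem 4.1

Choose a stability ball centered at $c_*$, of radius at most $\eta_0$, on which $P_c$ is SPR. By Lemma 5.3, for small $\sigma$ almost every path has bounded $\hat\Theta_k$ and has all $c^i_k$ eventually in this ball. Such a path is regular.

Parseval's identity for truncations of the scalar sequence $x^T\phi^i_k$ gives
$$x^TA_i(c)x\ge\min_{\mathbb T}\operatorname{Re}(1/P_c)\;x^TM_i(0)x .$$
On the limit set, $\rho$ is bounded and $s^j\ge p_j$. Hence its orbits satisfy, for some $\beta_1,\beta_2>0$,
$$\frac d{dt}\|x\|^2\le-\beta_1\Big(\sum_i(x^i)^TM_i(0)x^i+\|\mathscr Lx\|^2\Big)\le-\beta_2\|x\|^2 .$$
A bounded complete orbit therefore has $x\equiv0$. By Lemmas 5.4 and 5.5, the limit set is the single deterministic point $\xi_\sigma$, and its $c$-components satisfy the stated bound.

If these components coincide, then (5.18) gives $\gamma_i(c^1_\sigma)=0$ for every $i$. The $C_i$ are then proportional by Lemma 2.1(i). Conversely, if they are proportional, then $c^i=c_*$ solves (5.18), and uniqueness applies. ∎

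### 5.5. Proof of Theorem 4.2

Let $\Gamma$ be the event in the theorem, and write $c^i_\infty=\lim c^i_k$ on $\Gamma$.

*Step 1: The only possible limit is $\xi_\sigma$.* By (5.3),
$$\log t-O(1)\le\log\frac{r^i_{t+1}}{r^i_1}\le\sum_{k=1}^t\frac{\|\varphi^i_{k+1}\|^2}{r^i_k}\le p_i\sum_{k=1}^t\frac1{r^i_k}+K\sigma^2\log t+O(1).$$
For small $\sigma$ this gives $\sum_{k\le t}1/r^i_k\ge(2p_i)^{-1}\log t-O(1)$. On the other hand, (5.3) and Lemma 5.2(d) with $B=1$, $G=0$ give
$$\sum_{k\le t}\|C_i/P_{c^i_k}\|_N^2/r^i_k\le K\log t+O(1).$$
Hence, almost surely on $\Gamma$, we have $\|C_i/P_{c^i_\infty}\|_N\le K$ for all $N$.

By Lemma 2.1(ii), the $c^i_\infty$ lie in a compact set of stable coefficient vectors that does not depend on $\sigma$. The path is therefore regular. Lemma 5.4 shows that $\xi_k$ converges to an equilibrium, which satisfies (5.18). As before, $\|\mathscr Lc_\infty\|+\|\gamma_*(c^1_\infty)\|\le K\sigma^2$.

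By Lemma 2.1(i), $c_*$ is the only zero of $\gamma_*$. Compactness then places every $c^i_\infty$ within $\eta_0$ of $c_*$ when $\sigma$ is small. Lemma 5.5 gives $\xi_k\to\xi_\sigma$ a.s. on $\Gamma$. In particular, $\mathbb P(\Gamma)=0$ if $\xi_\sigma$ does not exist.

*Step 2: The point $\xi_\sigma$ is avoided.* Identify $\mathbb R^2$ with $\mathbb C$. Then $\phi^i_k=\sqrt{p_i}z_0^k$, and $M_i(j)$ is multiplication by $p_iz_0^j/2$. At $\xi_\sigma$, the linearization of the first equation in (5.15) is $\dot x=\mathcal Bx$, where
$$\mathcal B=-\mu\Big(\operatorname{diag}_i\Big\{\frac{p_i}{2\rho^iP_{c^i}(z_0)}\Big\}+\nu\mathcal L^2\Big).$$
This matrix is within $K\sigma^2$ of $-\mu\big((2C_*(z_0))^{-1}I+\nu\mathcal L^2\big)$. The latter has the eigenvalue $-\mu/(2C_*(z_0))$, whose real part is positive. For small $\sigma$, the matrix $\mathcal B$ thus has a left eigenvector $(\ell_1,\dots,\ell_n)$ whose eigenvalue has positive real part.

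Put $\ell(\xi)=\sum_i\ell_ix^i$. From (5.16),
$$\ell\big(\Delta_{k+1}(\xi_\sigma)\big)=-\mu\sigma z_0^k\sum_i\ell_i\frac{\sqrt{p_i}\,C_i(z_0)}{\rho^iP_{c^i}(z_0)}\,w^i_{k+1}.$$
Its conditional second moment is a positive constant, since $C_i(z_0)\ne0$ and the noise covariance is nonsingular. Replacing $\xi_\sigma$ by $\xi_k$ changes this moment by $o(1)$ on $\Gamma$.

Take $\mathcal K$ in the proof of Lemma 5.4 to be a compact neighborhood of $\xi_\sigma$. Here $\delta=1$, so (5.17) gives $\sum\|\varrho_k\|^2<\infty$ and $\bar\xi_k\to\xi_\sigma$ a.s. on $\Gamma$. Lemma 2.3 yields $\mathbb P(\Gamma)=0$. ∎

## 6. Examples

### 6.1. Two failing sensors that succeed together

Let $n=r=2$, $a=0.9$, and
$$C_1=(1+az)^2,\qquad C_2=(1-az)^2 .$$
Use (4.1) with $p_1=p_2=1$ and $\operatorname{Re}z_2=-\operatorname{Re}z_1=1/(2a)$. Then $\operatorname{Re}C_i(z_i)=\frac12-a^2<0$. By Theorem 4.2 with $n=1$, for small $\sigma$ each isolated sensor has probability zero of converging to a point with the correct system parameter.

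On $\mathbb T$, however,
$$|C_1|^2+|C_2|^2=2(1+4a^2+a^4)+4a^2\operatorname{Re}z^2 .$$
Hence $C_*=1+hz^2$, where $h/(1+h^2)=a^2/(1+4a^2+a^4)\le1/6$. This gives $0<h<1/5$, so Assumption 4.4 holds for all admissible step sizes. By Theorem 4.1, for small $\sigma$ the connected pair converges and identifies $\theta_0$ almost surely.

*Remark 6.1.* This example also shows that the restriction on $\sigma$ in Theorem 4.1 cannot simply be removed. Fix $\sigma$ small enough for the compactness argument in Step 1 of section 5.5, which does not involve $\mu$, $\nu$, or the frequencies. As $\nu\to0$, the solutions of (5.18) in that compact set tend to the coefficient vectors of $C_1$ and $C_2$, by Lemma 2.1(i). There $\gamma_i'$ is triangular and invertible, so the solution is unique for small $\nu$ by the implicit function theorem. The matrix $\mathcal B/\mu$, with $z_i$ in place of $z_0$, tends to a diagonal matrix whose entries have positive real parts. Step 2 then shows that the conclusion of Theorem 4.1 fails for small $\nu$.

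### 6.2. Two consistent sensors that fail together: Proof of Theorem 4.4

*Step 1: Pooling can destroy positive realness.* Let
$$R=5-8z+4z^2,\qquad B=(1+z)R=5-3z-4z^2+4z^3 .$$
The zeros of $R$ are $1\pm\sqrt{-1}/2$, so $R$ is stable. With $t=\operatorname{Re}z$, we have on $\mathbb T$
$$\operatorname{Re}B=(1+t)(4t-3)^2\ge0,\qquad |B|^2=2(1+t)(80t^2-144t+65).$$
At $t=3/4$, $\operatorname{Re}B=0$ and $\operatorname{Re}R=-1/2$.

As a cubic in $t$, $|B|^2$ has the simple root $-1$ and two simple nonreal roots. Adding a small $\tau>0$ moves the nonreal roots by $O(\tau)$, and moves the real root to $-1-\tau/578+O(\tau^2)$. The zeros of the stable spectral factor are obtained from these roots by solving $(z+z^{-1})/2=t$ with $|z|>1$. Hence the factor of $|B|^2+\tau$ is a positive multiple of
$$(1+hz)R+O(\tau)=hB+(1-h)R+O(\tau),\qquad 1-h=\sqrt\tau/17+O(\tau).$$
At $t=3/4$ the real part of this expression is $-\sqrt\tau/34+O(\tau)$. Fix $\tau_1>0$ for which it is negative.

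By continuity, there is a small $\delta_1>0$ such that, with $C_1=B+\delta_1$, the real part of the spectral factor of $|C_1|^2+\tau_1$ still takes a negative value. The polynomial $C_1$ is SPR.

*Step 2: Choice of the example.* Take $C_2=\sqrt\tau$ and $p_1=p_2=1$, and put $g(\tau)=\min_{\mathbb T}\operatorname{Re}C_*$. The function $g$ is continuous, with $g(0)>0>g(\tau_1)$. Let $\tau_0>0$ be its largest zero in $[0,\tau_1]$. The filters with $\tau\in[\tau_0,\tau_1]$ form a compact family.

Choose $\eta$ smaller than $\eta_0$ and than the radius of a stability ball at $c_*$, uniformly over this family. Let $\varepsilon$ be given by Lemma 5.3. It can be taken independent of $\tau$ and $\mu$. It is also independent of the frequency in (4.1), because $M_i(0)=I_2/2$ and $\|\phi^i_k\|=1$.

Now fix $\tau\in(\tau_0,\tau_1]$ with $-\varepsilon/4\le g(\tau)<0$. Let $z_1=z_2$ be a point where the minimum is attained. Take any $\mu$ for which
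$$\kappa<\min\Big\{\varepsilon/2,\ 2\min_{\mathbb T}\operatorname{Re}C_1/C_1(0)\Big\}.$$
Each isolated sensor satisfies Assumption 4.4, so Theorem 4.1 with $n=1$ proves (i).

*Step 3: Failure of the pair.* We have $2\operatorname{Re}C_*\ge-\varepsilon/2\ge\kappa-\varepsilon$. By Lemma 5.3, for small $\sigma$ almost every path is regular, with both $c^i_k$ eventually within $\eta_0$ of $c_*$.

Suppose that $b^1_k\to\theta_0$ on such a path. Every orbit in its limit set has $x^1\equiv0$, so (5.15) gives
$$0=(\bar Hx)^1=a_{12}^2(\operatorname{Tr}\bar X)(x^1-x^2).$$
Thus $x^2\equiv0$ too. By Lemma 5.5, $\hat\Theta_k$ converges and both system parameter estimates tend to $\theta_0$. This has probability zero by Theorem 4.2. The same argument applies to sensor 2, which proves (ii). ∎

## 7. Concluding remarks

Under Assumptions 4.1–4.3 and for weak noise, the positive-real condition for the distributed extended SG algorithm is a condition on the pooled noise spectrum. Sensors that violate it individually can satisfy it together. From noise order three onward, sensors that satisfy it individually can violate it together, and the common system parameter can be lost as a result.

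At larger noise levels, equation (5.18) still describes the equilibria with the correct system parameter and stable noise filters, but we have not determined the global behavior. The boundary case $\min_{\mathbb T}\operatorname{Re}C_*=0$, vector outputs, unbounded noise, and regressors generated by feedback also remain to be treated.
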